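\documentclass[a4paper]{article}
\usepackage[margin=3.4cm]{geometry}
\usepackage{amsmath,amssymb,bm,times,natbib}

\newtheorem{theorem}{\normalfont\scshape Theorem}
\newtheorem{lemma}{\normalfont\scshape Lemma}
\newtheorem{remark}{\normalfont\scshape Remark}

\DeclareMathOperator{\Var}{var}
\DeclareMathOperator{\Cov}{cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vect}{vect}
\newcommand{\vf}{\mathrm{v}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\tY}{\tilde{\mathbf{Y}}}
\newcommand{\tM}{\tilde{\mathbf{M}}}
\newcommand{\tphi}{\tilde{\bm{\phi}}}
\newcommand{\tPhi}{\tilde{\bm{\Phi}}}
\newcommand{\tmu}{\tilde{\bm{\mu}}}
\newcommand{\beps}{\bm{\varepsilon}}

\begin{document}

\title{A short proof of the moment formulas for periodically stationary
multivariate autoregressive models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
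The stationarity conditions and moment formulas of Bracher and Held for periodic
autoregressions with quadratic variance function are derived from two elementary
identities. One says that the prediction error is orthogonal to the past, and the
other describes a linear recursion after one full period. In the univariate model we
write down the periodic moments first and subtract them. What remains is a homogeneous
triangular recursion of order two, which gives both an exactly stationary version and
convergence from any starting value. No infinite series or asymptotic approximation is
needed. The same identities yield the multivariate recursion and its closed-form
solution. We also show that the matrix inverted in that solution is nonsingular for
non-degenerate responses.
\end{abstract}

\section{Introduction}

Autoregressions with periodic coefficients \citep{Troutman1979} describe time series
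whose dependence structure changes with the season. A prominent example for count data
is the endemic--epidemic model of infectious disease surveillance \citep{Held2005},
whose predictive moments were computed by \citet{Held2017}. \citet{BH2017} embedded it
in a class with linear conditional means and quadratic conditional variances, and
determined the unconditional moments in five theorems. The central ones concern second
moments: a stationarity condition and variance formula for the univariate model
(Theorem 2), and a multivariate recursion with its solution (Theorems 4 and 5).

We give a short common proof of all five theorems and keep their numbering. The
original argument computes the univariate moments from a fixed starting value and lets
time tend to infinity, once for the means and again for the variances. The second limit
is delicate because the variance recursion is driven by means that have not yet
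converged. We reverse the order. The periodic moments solve a finite linear problem,
and the deviations from them obey the single exact equation \eqref{eq:triangular}
below. In the multivariate case, one orthogonal decomposition replaces the entrywise
comparison of two moment matrices.

Section \ref{sec:model} recalls the model and discusses related work. The two
identities and the five theorems are stated in Section \ref{sec:stat}, and Section
\ref{sec:conclusion} compares the argument with earlier ones. All proofs are in the
Appendix. They use only conditional expectations and linear algebra.

\section{The model}
\label{sec:model}

In the \textsc{mpar}$(G,Q,R)$ model the vector $\bY_t=(Y_{1t},\dots,Y_{Gt})^\top$ has
conditional mean
\begin{equation}
\bm\lambda_t=\bm\nu_t+\sum_{q=1}^Q\bm\phi_{qt}\bY_{t-q}
+\sum_{r=1}^R\bm\kappa_{rt}\bm\lambda_{t-r}
\label{eq:model}
\end{equation}
given $\F_{t-1}$, the $\sigma$-field generated by the initial values and the
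observations before time $t$. Given $\F_{t-1}$, the components are independent with
variances
\begin{equation}
\vf_{gt}(\lambda_{gt})=a_{gt}\lambda_{gt}^2+b_{gt}\lambda_{gt}+c_{gt}.
\label{eq:variance}
\end{equation}
All coefficients are non-negative and have period $L$, and we extend them periodically
to all integers $t$. Table \ref{tab} lists the response families considered by
\citet{BH2017}. For the three families on the half-line, a response with mean zero is
read as the point mass at zero.

\begin{table}[h]
\caption{Coefficients of the variance function, with dispersion parameter $\psi>0$}
\label{tab}
\begin{center}
\begin{tabular}{lcccccc}
 & \multicolumn{3}{c}{on the half-line} & \multicolumn{3}{c}{on the real line}\\
 & neg.\ bin. & Poisson & gamma & Gaussian & Laplace & uniform\\
\hline
$a$ & $1/\psi$ & 0 & $1/\psi$ & 0 & 0 & 0\\
$b$ & 1 & 1 & 0 & 0 & 0 & 0\\
$c$ & 0 & 0 & 0 & $\psi$ & $2\psi^2$ & $\psi^2/3$
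\end{tabular}
\end{center}
\end{table}

Univariate special cases go back to \citet{Grunwald2000}, \citet{Ferland2006} and
\citet{Zhu2011} for constant coefficients, and to \citet{Bentarzi2017} for the periodic
Poisson model. For the multivariate negative binomial model with constant coefficients
and lag one, \citet{Santi2026} gives a spectral criterion for convergence of the
covariances. Stationary solutions of multivariate Poisson autoregressions are studied
by \citet{Debaly2019} and, with periodic coefficients, by \citet{Khabou2025}.

The ingredients of our proof are classical. Writing a conditional mean model as a
linear system driven by its prediction errors is familiar from \textsc{garch} models
\citep{Bollerslev1986} and from count autoregressions
\citep{Latour1997,Fokianos2021,Maletz2024}. This is the closest earlier approach to
ours. Moment equations are closed over one period by \citet{Bibi2007} and by
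\citet{BH2017} themselves. The triangular action of conditional expectation on
polynomials underlies the theory of polynomial processes
\citep{Cuchiero2012,Augustyniak2026}. Starting a linear system at its equilibrium
covariance, and the Lyapunov argument in Appendix \ref{app:inverse}, are standard in
systems theory \citep{Anderson1979,Bittanti2009}.

\section{Periodic stationarity}
\label{sec:stat}

\subsection{Definitions and two identities}

A process is periodically stationary in the mean if $E(\bY_t)$ exists and has period
$L$. It is periodically stationary of second order if, in addition,
$\Cov(\bY_t,\bY_{t-d})$ exists and has period $L$ in $t$ for each $d\ge0$. For a
process indexed by $t\ge0$ these properties depend on the initial law. The proofs of
\citet{BH2017} interpret them as limits from a fixed starting value. We establish both
the exact and the limiting statements.

Write $\beps_t=\bY_t-\bm\lambda_t$ for the prediction error. Empty products equal one,
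or the identity map.

\begin{lemma}[one step]
\label{lem:step}
If $\bm\lambda_t$ is square integrable, then $\beps_t$ has mean zero, is uncorrelated
with every square integrable $\F_{t-1}$-measurable variable, and has covariance matrix
\[
\mathbf D_t=\diag\big[E\{\vf_{1t}(\lambda_{1t})\},\dots,E\{\vf_{Gt}(\lambda_{Gt})\}\big].
\]
\end{lemma}

\begin{lemma}[one period]
\label{lem:period}
Let the vectors $u_t$ and the linear maps $T_t$ have period $L$. Every $L$-periodic
solution of $x_t=u_t+T_tx_{t-1}$ satisfies
\begin{equation}
(I-T_t\cdots T_{t-L+1})\,x_t=\sum_{i=0}^{L-1}T_t\cdots T_{t-i+1}\,u_{t-i}.
\label{eq:period}
\end{equation}
If $I-T_L\cdots T_1$ is invertible, there is exactly one such solution.
\end{lemma}

\subsection{The univariate model with $G=Q=R=1$}

Here $\lambda_t=\nu_t+\phi_tY_{t-1}+\kappa_t\lambda_{t-1}$ for $t\ge1$, and the process
is determined by the law of $\lambda_0$. Put
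\[
\xi_t=\phi_t+\kappa_t,\qquad h_t=\xi_t^2+\phi_t^2a_{t-1}.
\]

\begin{theorem}
\label{thm:mean}
Suppose that $\prod_{m=1}^L\xi_m<1$, and define
\begin{equation}
\mu_t=\frac{\sum_{i=0}^{L-1}\nu_{t-i}\prod_{l=0}^{i-1}\xi_{t-l}}{1-\prod_{m=1}^L\xi_m}.
\label{eq:mu}
\end{equation}
If $E(\lambda_0)=\mu_0$, the process is periodically stationary in the mean with
$E(Y_t)=\mu_t$. For any integrable $\lambda_0$, $E(Y_t)-\mu_t$ tends to zero
geometrically.
\end{theorem}

Since $\xi_m^2\le h_m$, the hypothesis of the next theorem implies that of Theorem
\ref{thm:mean}.

\begin{theorem}
\label{thm:var}
Suppose that $\prod_{m=1}^Lh_m<1$, and define
\begin{equation}
w_t=\frac{\sum_{i=0}^{L-1}\phi_{t-i}^2\vf_{t-i-1}(\mu_{t-i-1})\prod_{l=0}^{i-1}h_{t-l}}
{1-\prod_{m=1}^Lh_m},
\qquad
\sigma_t^2=\vf_t(\mu_t)+(a_t+1)w_t.
\label{eq:w}
\end{equation}
There is an admissible law for $\lambda_0$ with mean $\mu_0$ and variance $w_0$. Under
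any such law the process is periodically stationary of second order, with
$\Var(\lambda_t)=w_t$ and $\Var(Y_t)=\sigma_t^2$. For any square integrable
$\lambda_0$, the differences $\Var(\lambda_t)-w_t$ and $\Var(Y_t)-\sigma_t^2$ tend to
zero geometrically.
\end{theorem}

\begin{theorem}
\label{thm:cov}
For the stationary process of Theorem \ref{thm:var} and $d\ge1$, the autocovariance
$\Cov(Y_t,Y_{t-d})$ equals
\begin{equation}
\gamma_t(d)=\left(\prod_{i=0}^{d-2}\xi_{t-i}\right)
\left\{\phi_{t-d+1}\sigma_{t-d}^2
+\kappa_{t-d+1}\frac{\sigma_{t-d}^2-\vf_{t-d}(\mu_{t-d})}{a_{t-d}+1}\right\}.
\label{eq:gamma}
\end{equation}
The autocorrelation is $\gamma_t(d)/(\sigma_t\sigma_{t-d})$, provided that neither
variable is constant. For any square integrable $\lambda_0$,
$\Cov(Y_t,Y_{t-d})-\gamma_t(d)\to0$ as $t\to\infty$.
\end{theorem}

A periodic sequence that tends to zero vanishes. Hence every periodically stationary
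version of the process has the moments given above. For $L=1$, equation \eqref{eq:w}
becomes $\sigma^2=\vf(\mu)(1-\xi^2+\phi^2)/(1-\xi^2-a\phi^2)$, as found by
\citet{Zhu2011} in the negative binomial case.

\subsection{The multivariate model with $Q>0$, $R=0$}

We adopt the notation of \citet{BH2017}. Let
$\tY_t=(1,\bY_{t-Q+1}^\top,\dots,\bY_t^\top)^\top$, $\tmu_t=E(\tY_t)$ and
$\tM_t=E(\tY_t\tY_t^\top)$, and set
\[
\tphi_t=\begin{pmatrix}
1&\mathbf 0&\mathbf 0\\
\mathbf 0&\mathbf 0&\mathbf I_{(Q-1)G}\\
\bm\nu_t&\bm\phi_{Qt}&(\bm\phi_{Q-1,t}\ \cdots\ \bm\phi_{1t})
\end{pmatrix},
\qquad
\tPhi_t=\tphi_t\cdots\tphi_{t-L+1}.
\]
The vectors $\tilde{\mathbf a}_t,\tilde{\mathbf b}_t,\tilde{\mathbf c}_t$ and
$\tilde\beps_t$ consist of $1+(Q-1)G$ zeros followed by the $a_{gt},b_{gt},c_{gt}$ and
$\varepsilon_{gt}$, respectively. The model then reads
\begin{equation}
\tY_t=\tphi_t\tY_{t-1}+\tilde\beps_t .
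\label{eq:state}
\end{equation}
We take $t$ large enough for all variables in a formula to be defined. For periodic
moments this is no restriction.

\begin{theorem}
\label{thm:rec}
Let the process be square integrable, as it is under second-order periodic
stationarity, and put $\ddot{\mathbf M}_t=\tphi_t\tM_{t-1}\tphi_t^\top$. Then
\begin{equation}
(\tilde M_t)_{ij}=\begin{cases}
\{(\tilde a_t)_i+1\}(\ddot M_t)_{ii}+(\tilde b_t)_i(\ddot M_t)_{1i}+(\tilde c_t)_i
&\text{if } i=j,\\
(\ddot M_t)_{ij}&\text{if } i\ne j.
\end{cases}
\label{eq:rec}
\end{equation}
Longer lags follow from $E(\tY_t\bY_{t-k}^\top)=\tphi_tE(\tY_{t-1}\bY_{t-k}^\top)$ for
$k\ge1$.
\end{theorem}

Below, $\circ$ is the entrywise product and $\vect$ stacks the columns of a matrix. A
subscript $1$ selects the first entry, row or column, and a subscript $-1$ deletes it.

\begin{theorem}
\label{thm:lin}
Let the process be periodically stationary of second order with all $a_{gt}=0$. Put
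$\mathbf K_t=\tPhi_t\otimes\tPhi_t$ and
\[
\bm\Xi_t=\sum_{i=0}^{L-1}(\tphi_t\cdots\tphi_{t-i+1})
\diag(\tilde{\mathbf b}_{t-i}\circ\tmu_{t-i}+\tilde{\mathbf c}_{t-i})
(\tphi_t\cdots\tphi_{t-i+1})^\top .
\]
\begin{itemize}
\item[(a)] We have $\tPhi_t\tmu_t=\tmu_t$ and, whenever the inverse exists,
\begin{equation}
\vect(\tM_t)_{-1}=\{\mathbf I-(\mathbf K_t)_{-1,-1}\}^{-1}
\{(\mathbf K_t)_{-1,1}+\vect(\bm\Xi_t)_{-1}\}.
\label{eq:closed}
\end{equation}
\item[(b)] If $b_{gt}E(Y_{gt})+c_{gt}>0$ for all $g$ and $t$, the inverse exists, and
$\tmu_t$ is the only fixed vector of $\tPhi_t$ with first entry one.
\end{itemize}
\end{theorem}

\begin{remark}
\citet{BH2017} take the existence of the inverse for granted. The condition in (b)
holds throughout the parameter ranges of their Table 1, where Poisson means and scale
parameters are strictly positive. Some condition is needed: the Poisson process
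$Y_t\equiv0$ with $G=Q=L=1$, $\nu=0$ and $\phi=1$ is stationary and has
$\mathbf K_t=\mathbf I$.
\end{remark}

\subsection{The case $R>0$}

Theorems \ref{thm:rec} and \ref{thm:lin}(a) use only a linear conditional mean and a
diagonal conditional covariance of the form \eqref{eq:variance}. They therefore apply
to the process $(\bY_t^\top,\bm\lambda_t^\top)^\top$, which \citet{BH2017} use for
this extension. Both of its halves have conditional mean \eqref{eq:model}, and the
second half has variance function zero. Part (b) does not carry over, as the
univariate example $\nu=\phi=0$, $\kappa=1$, $\lambda_t\equiv1$ shows.

\section{Conclusion and outlook}
\label{sec:conclusion}

The five theorems come from applying Lemma \ref{lem:step} to the model equation and
Lemma \ref{lem:period} to the resulting recursion. The repeated total variance and
total covariance calculations of \citet{BH2017} reduce to the first lemma, and their
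three passages through a period reduce to the second. Their two geometric series are
not needed, nor is the step in which a convergent term of the variance recursion is
replaced by its limit. The final vectorization in Theorem \ref{thm:lin} is the same as
theirs, since the statement prescribes it.

The usual route through \textsc{arma} representations
\citep{Fokianos2021,Maletz2024} takes the second-order theory of a stationary linear
process as given. When $a_t>0$, that theory does not suffice, because the noise
variance depends on the unknown variance of $\lambda_t$. Equation
\eqref{eq:triangular} handles this feedback, existence and convergence together,
without constructing a process from the infinite past. The saving lies in this
arrangement of known tools. It is possible because the theorems concern only two
moments, and we make no claim about strict stationarity or ergodicity.

Recursion \eqref{eq:rec} is affine in $\tM_{t-1}$ also when $a_{gt}>0$. Lemma
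\ref{lem:period} thus turns it into a finite linear system for the negative binomial
and gamma models, which may be a useful alternative to iteration in low dimensions.

\appendix

\section{Proofs}

\subsection{Proof of Lemmas \ref{lem:step} and \ref{lem:period}}

Given $\F_{t-1}$, the vector $\beps_t$ has mean zero and a diagonal covariance matrix
with entries $\vf_{gt}(\lambda_{gt})$. Taking expectations gives Lemma \ref{lem:step}.

For Lemma \ref{lem:period}, substitute the recursion into itself until $x_{t-L}$
appears. This shows that a solution satisfies \eqref{eq:period} if $x_{t-L}=x_t$. It
also shows that $x_L=x_0$ exactly when $(I-T_L\cdots T_1)x_0$ equals the right side of
\eqref{eq:period} at $t=L$. A solution with $x_L=x_0$ is periodic, so invertibility
gives existence and uniqueness.

\subsection{Proof of Theorems \ref{thm:mean} and \ref{thm:var}}

The conditional standard deviation of $Y_t$ grows at most linearly in $|\lambda_t|$.
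Integrability and square integrability therefore pass from $\lambda_0$ to all $Y_t$ and
$\lambda_t$.

Under the respective hypotheses, Lemma \ref{lem:period} identifies \eqref{eq:mu} and
\eqref{eq:w} as the periodic solutions of
\[
\mu_t=\nu_t+\xi_t\mu_{t-1},\qquad w_t=\phi_t^2\vf_{t-1}(\mu_{t-1})+h_tw_{t-1}.
\]
Subtracting the first equation from the model equation, we find for
$U_t=\lambda_t-\mu_t$ that
\begin{equation}
U_t=\xi_tU_{t-1}+\phi_t\varepsilon_{t-1}.
\label{eq:U}
\end{equation}
Hence $E(Y_t)-\mu_t=E(U_t)=\xi_t\cdots\xi_1E(U_0)$, which proves Theorem
\ref{thm:mean}.

By Lemma \ref{lem:step},
$E(U_t^2)=\xi_t^2E(U_{t-1}^2)+\phi_t^2E\{\vf_{t-1}(\mu_{t-1}+U_{t-1})\}$. Insert
$\vf(\mu+U)=\vf(\mu)+\vf'(\mu)U+aU^2$ and subtract the equation for $w_t$ to obtain
\begin{equation}
\begin{pmatrix}E(U_t)\\E(U_t^2)-w_t\end{pmatrix}
=\begin{pmatrix}\xi_t&0\\\phi_t^2\vf_{t-1}'(\mu_{t-1})&h_t\end{pmatrix}
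\begin{pmatrix}E(U_{t-1})\\E(U_{t-1}^2)-w_{t-1}\end{pmatrix}.
\label{eq:triangular}
\end{equation}
If $\lambda_0$ has mean $\mu_0$ and variance $w_0$, this vector starts at zero and
stays there. From any other start it tends to zero geometrically, because the product
of the matrices over one period is triangular with diagonal entries $\prod\xi_m$ and
$\prod h_m$ in $[0,1)$. This proves the claims about $\Var(\lambda_t)$. Those about
$\Var(Y_t)$ follow because Lemma \ref{lem:step} gives
\[
\Var(Y_t)=\Var(\lambda_t)+E\{\vf_t(\lambda_t)\}
=\vf_t\{E(\lambda_t)\}+(a_t+1)\Var(\lambda_t).
\]
Periodicity of the autocovariances is shown in Appendix \ref{app:cov}.

It remains to name an initial law, noting that $\mu_0,w_0\ge0$. Take a normal law for
the families on the real line, and a log-normal law for those on the half-line if
$\mu_0>0$; either is a point mass if $w_0=0$. On the half-line with $\mu_0=0$, take
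$\lambda_0=0$. Each $\lambda_{kL}$ is then non-negative with mean zero, so
$w_0=\lim_k\Var(\lambda_{kL})=0$, as required.

\subsection{Proof of Theorem \ref{thm:cov}}
\label{app:cov}

Let $s=t-d$. By Lemma \ref{lem:step}, $Y_s$ is uncorrelated with
$\varepsilon_{s+1},\dots,\varepsilon_t$, and $\Cov(\lambda_s,Y_s)=\Var(\lambda_s)$.
Equation \eqref{eq:U} and the model equation thus give
\[
\Cov(Y_t,Y_s)=\xi_t\cdots\xi_{s+2}\Cov(\lambda_{s+1},Y_s)
=\xi_t\cdots\xi_{s+2}\{\phi_{s+1}\Var(Y_s)+\kappa_{s+1}\Var(\lambda_s)\}.
\]
The two variances equal $\sigma_s^2$ and $w_s=\{\sigma_s^2-\vf_s(\mu_s)\}/(a_s+1)$,
exactly under the matched start and asymptotically otherwise. This is
\eqref{eq:gamma}, which has period $L$ in $t$.

\subsection{Proof of Theorems \ref{thm:rec} and \ref{thm:lin}(a)}

The two terms in \eqref{eq:state} are orthogonal by Lemma \ref{lem:step}, so
\[
\tM_t=\ddot{\mathbf M}_t+\diag(\mathbf 0,\mathbf D_t).
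\]
The vector $\tphi_t\tY_{t-1}$ has first entry $1$ and entry $\lambda_{gt}$ in position
$i=1+(Q-1)G+g$. Therefore
$(\mathbf D_t)_{gg}=a_{gt}(\ddot M_t)_{ii}+b_{gt}(\ddot M_t)_{1i}+c_{gt}$, which is
\eqref{eq:rec}. For longer lags, multiply \eqref{eq:state} by $\bY_{t-k}^\top$ and take
expectations.

If all $a_{gt}=0$, then
$\diag(\mathbf 0,\mathbf D_t)=\diag(\tilde{\mathbf b}_t\circ\tmu_t+\tilde{\mathbf c}_t)$.
Apply Lemma \ref{lem:period} to $\tmu_t=\tphi_t\tmu_{t-1}$, and to $\tM_t$ with
$T_t\mathbf M=\tphi_t\mathbf M\tphi_t^\top$. This gives $\tPhi_t\tmu_t=\tmu_t$ and
$\tM_t-\tPhi_t\tM_t\tPhi_t^\top=\bm\Xi_t$, that is,
$(\mathbf I-\mathbf K_t)\vect(\tM_t)=\vect(\bm\Xi_t)$. Deleting the first equation and
inserting $\vect(\tM_t)_1=1$ yields \eqref{eq:closed}.

\subsection{Proof of Theorem \ref{thm:lin}(b)}
\label{app:inverse}

Let $\mathbf X_t=(\tY_t)_{-1}$ and $\mathbf P=(\tPhi_t)_{-1,-1}$. Suppose that
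$\mathbf u^*\mathbf P=z\mathbf u^*$ for a complex vector $\mathbf u\ne\mathbf 0$, where
$*$ denotes the conjugate transpose. Iterating \eqref{eq:state} over $Q$ periods gives
\[
\mathbf u^*\mathbf X_t=\text{constant}+z^Q\,\mathbf u^*\mathbf X_{t-QL}
+\sum_{s=t-QL+1}^t\mathbf r_s^*\beps_s
\]
with non-random vectors $\mathbf r_s$. The terms are uncorrelated, so by stationarity
\[
(1-|z|^{2Q})\Var(\mathbf u^*\mathbf X_t)=\sum_s\mathbf r_s^*\mathbf D_s\mathbf r_s .
\]
Let $\bY_s$ be the latest block of $\mathbf X_t$ on which $\mathbf u$ does not vanish.
The error $\beps_s$ enters $\bY_s$ with coefficient $\mathbf I$ and enters no earlier
block, so $\mathbf r_s$ is that non-zero block of $\mathbf u$. As $\mathbf D_s$ is
positive definite, the sum is positive and $|z|<1$.

Both $\tPhi_t$ and $\mathbf K_t$ have first row $(1,0,\dots,0)$. The eigenvalues of
$\tPhi_t$ are thus $1$ and those of $\mathbf P$, so $1$ is simple and determines
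$\tmu_t$. The eigenvalues of $(\mathbf K_t)_{-1,-1}$ are the pairwise products of the
eigenvalues of $\tPhi_t$, with $1\cdot1$ removed. They all have modulus less than one,
so the inverse exists.

\end{document}
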